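# Data-driven traps in quantum learning and the losses that remove them

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep quantum neural networks trained on orthogonal states have a simple late-time theory, in which the target values set the speed of convergence. We determine how far this picture extends to overlapping data, for the task of mapping $N$ pure states to their images under an unknown unitary. Consider a loss on the full unitary group that averages one strictly increasing, twice continuously differentiable function of the Fubini–Study errors. We prove that it is free of traps for every such task if and only if that function is concave. The trace distance is therefore trap-free, while the mean squared error has traps for every common target $y\ge1$, even with arbitrarily small overlaps. We find the exact worst-case root-mean-square fidelity of its local minima, which is $1/4$ at $y=1$ and tends to $1/2$ as $y\to\infty$. For $y>1$, we construct nearly orthogonal data on which gradient flow of a sufficiently deep random circuit fails with probability at least $1-e^{-cN}$. Bounded targets adjusted by feedback bring the same circuits, at sufficient depth, to any prescribed training error with high probability.

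## I. Introduction

A quantum neural network (QNN) is a parameterized circuit trained to minimize a loss. With enough parameters, the circuit can move in every direction of the unitary group, and the local minima caused by the ansatz tend to disappear [1, 2]. The landscape of the loss on the group then governs training. For a single expectation value this landscape has no traps [3], and the main question is the speed of convergence [4, 5].

Zhang, Liu, Jiang and Zhuang [6] studied that question for several orthogonal training states. They found seven types of dynamics, selected by the target values, and showed that targets outside the spectrum of the observable give exponential convergence to the optimum. They left open what happens for non-orthogonal data, and whether time-dependent targets can help.

Several data can also create local minima. Belov and Malyshkin [7] report local extrema of a summed fidelity. Ge, Cheng, Zhang and Wu [8] construct a trap for a linear loss on three commuting mixed states, and relate traps to indistinguishable data and incompatible terms. These examples leave the design problem of which losses avoid traps, and how poor a trap can be when the data admit a perfect fit.

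In this work, we solve that problem for the multi-state preparation task of Ref. [6], assuming that some unitary fits all the data. Among losses that penalize every datum by the same increasing $C^2$ function, concavity in the Fubini–Study angle is necessary and sufficient for the absence of traps. The mean squared error fails this test at every target $y\ge1$, and we determine its worst local minima. We then show that traps can be the typical outcome of training a sufficiently deep circuit, and that a feedback rule for the targets confines them to small training error.

## II. Overview of results

A *realizable task* consists of $N$ unit vectors $\psi_\alpha\in\mathbb C^d$ and target states $\Phi_\alpha=U_\star\psi_\alpha$, where $U_\star$ is unitary. Its *overlaps* are the numbers $|\langle\psi_\alpha|\psi_\beta\rangle|$ with $\alpha\ne\beta$. A circuit $U$ has fidelities and Fubini–Study angles

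$$o_\alpha(U)=|\langle\Phi_\alpha|U|\psi_\alpha\rangle|^2=\cos^2\delta_\alpha(U),\qquad 0\le\delta_\alpha\le\pi/2 .$$

Call $h:[0,\pi/2]\to\mathbb R$ *admissible* if it is continuous, strictly increasing, and $C^2$ in the interior. We study

$$\mathcal L_h(U)=\frac1N\sum_{\alpha=1}^N h(\delta_\alpha(U)). \tag{1}$$

All these losses have the same global minimizers, namely the unitaries with every $o_\alpha=1$. The mean squared error (MSE) of Ref. [6], with a common target $y\ge1$, corresponds to

$$h_y(\delta)=\tfrac12(y-\cos^2\delta)^2 . \tag{2}$$

In that work, $y=1$ is the critical point and $y>1$ gives the frozen-error dynamics.

A *trap* is a connected component of a set $\{U\in\mathrm U(d):\mathcal L(U)<c\}$ that contains no global minimizer. Continuous training that never increases the loss cannot leave a trap, whatever the ansatz. A *stable point* is a critical point with positive semidefinite Hessian. For a smooth loss, every local minimum is a stable point.

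Our main result, Theorem 4, is that $\mathcal L_h$ is trap-free on all realizable tasks exactly when $h$ is concave. Necessity comes from an explicit family of twisted fixed points. Sufficiency comes from a disc of unitaries through each point, on which the loss is superharmonic.

The two arguments also meet for the MSE. Every stable point has root-mean-square fidelity at least

$$f(y)=\frac{2y+3-\sqrt{(2y-1)^2+8}}{8}, \tag{3}$$

and this constant is optimal (Theorem 6). Theorems 7 and 8 treat deep circuits with random initialization, under fixed targets and feedback targets respectively.

Several ingredients have precedents. Twisted states are familiar in the Kuramoto model [9], where reshaping the coupling can destabilize them [10]. Möbius transformations are a standard tool for phase oscillators [11]. Averaging second variations over conformal motions goes back to Lawson and Simons [12], and related averages are used in synchronization [13]. The limiting constant $1/2$ is the one in Haagerup's proof of the little noncommutative Grothendieck inequality [14], which expands to second order around an optimal unitary.

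In all proofs we replace $U$ by $U_\star^\dagger U$, so that $U_\star=\mathbb 1$. An unlabeled matrix norm is the Frobenius norm.

## III. Fundamental identity for the loss landscape

For a unitary $U$ and $|z|<1$, define

$$U_z=(U-z)(\mathbb 1-\bar zU)^{-1}. \tag{4}$$

This matrix is unitary, is real analytic in $z$, and has the same eigenvectors as $U=U_0$. We use two further properties.

**(P1)** If $|\zeta|=1$ and $\zeta$ is not an eigenvalue of $U$, then $U_z\to-\zeta\mathbb 1$ as $z\to\zeta$. The limit is a global minimizer.

**(P2)** Up to a phase, $U_z=(U_{z_0})_\xi$ with $\xi=(z-z_0)/(1-\bar z_0z)$. The map $z\mapsto\xi$ is conformal. Hence, for a phase-invariant function, a sign of the Laplacian that holds at $z=0$ for every $U$ holds throughout the disc.

Write $\partial=\partial/\partial z$, so that $4\partial\bar\partial$ is the Laplacian.

**Lemma 1.** *Fix a unit vector $\psi$ and let $o=|\langle\psi|U_z|\psi\rangle|^2$. At $z=0$ there is a complex number $r$ with $|r-o|\le1-o$ such that, for every $g$ that is $C^2$ near $o$,*

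$$\partial\bar\partial\, g(o)=g''(o)\,o\,|1-r|^2+g'(o)\,(1+|r|^2-2o). \tag{5}$$

**Proof.** Let $a=\langle\psi|U_z|\psi\rangle$ and $R=\langle\psi|U^2|\psi\rangle$. The expansion

$$U_z=U-z+\bar zU^2-|z|^2U+\bar z^2U^3+O(|z|^3)$$

gives $\partial a=-1$, $\bar\partial a=R$ and $\partial\bar\partial a=-a$ at $z=0$. Put $r=e^{-2i\arg a}R$, with any choice of argument if $a=0$. Then

$$\partial o=-\bar a(1-\bar r),\qquad \partial\bar\partial o=1+|r|^2-2o ,$$

and Eq. (5) is the chain rule. Finally, $R-a^2$ is the inner product of $(U^\dagger-\bar a)\psi$ and $(U-a)\psi$. Both vectors have squared norm $1-o$, so $|r-o|=|R-a^2|\le1-o$. ∎

When $g$ is the angle itself, Eq. (5) becomes a perfect square.

**Lemma 2.** *If $h$ is admissible and concave, then $z\mapsto h(\delta_\alpha(U_z))$ is superharmonic on the unit disc.*

**Proof.** We drop the index $\alpha$. If $\delta$ vanishes at some $z$, then $\psi$ is an eigenvector of $U$ and $\delta$ vanishes identically. Assume that it does not.

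Where $\delta<\pi/2$, apply Eq. (5) to $g(o)=\arccos\sqrt o$:

$$\partial\bar\partial\,\delta=\frac{(1-2o)|1-r|^2-2(1-o)(1+|r|^2-2o)}{4\,o^{1/2}(1-o)^{3/2}}=-\frac{|r-\cos2\delta|^2}{4\cos\delta\,\sin^3\delta}. \tag{6}$$

Thus $\partial\bar\partial h(\delta)=h'\,\partial\bar\partial\delta+h''|\partial\delta|^2\le0$. By (P2), this holds on the whole open set $\{\delta<\pi/2\}$.

At a point with $\delta=\pi/2$, the function takes its largest possible value, so it is at least its mean over any surrounding circle. The function is continuous and satisfies the local mean-value inequality everywhere. It is therefore superharmonic. ∎

## IV. Twisted fixed points

Convexity of $h$ at a single angle is enough to produce a trap.

**Theorem 3.** *Let $h$ be admissible, and let $\delta\in(0,\pi/2)$ be a rational multiple of $\pi$ with $h''(\delta)>0$. For every $s>0$ there are a realizable task with overlaps at most $s$ and a unitary $T$ such that:*

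1. *$\delta_\alpha(T)=\delta$ for every $\alpha$, and $\operatorname{tr}(U_\star^\dagger T)=0$;*
2. *$T$ is a critical point of $\mathcal L_h$, with positive definite Hessian transverse to the global phase.*

*In particular, $T$ lies in a trap.*

For the construction, choose $n\ge3$ with $n\delta\in\pi\mathbb Z$ and a large prime $p$. Put $m=p-1$ and $e(t)=e^{2\pi it/p}$. For $\tau=(u,v)\in\mathbb F_p^2$, define unit vectors in $\mathbb C^m$, with coordinates $x\in\mathbb F_p\setminus\{0\}$, by

$$\chi_\tau(x)=\frac{e(ux^2+vx)}{\sqrt m},\qquad \chi'_\tau(x)=\frac{e(x^3-ux^2-vx)}{\sqrt m}.$$

These are variants of Alltop's sequences [15]. On $\mathbb C^n\otimes\mathbb C^m$, take

$$\psi_{j,\tau}=\frac{|j\rangle\otimes\chi_\tau+|j+1\rangle\otimes\chi'_\tau}{\sqrt2},\qquad T=\sum_{j\in\mathbb Z_n}e^{2ij\delta}|j\rangle\langle j|\otimes\mathbb 1 . \tag{7}$$

The phase of $T$ winds around a ring of $n$ blocks. Convexity of $h$ makes a uniform winding locally optimal, and the spread of the vectors within each block stabilizes every other direction. The proof is in Appendix A.

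The classification in Ref. [6] rests on fixed points at which each datum has zero error or zero gradient. At $T$, every error and every individual gradient is nonzero, and only their weighted sum vanishes. Thus $T$ belongs to none of the seven types. Gradient flow on the group approaches it exponentially, even for the critical target $y=1$.

## V. Classification of the losses

**Theorem 4.** *For an admissible $h$, the following are equivalent:*

1. *$h$ is concave;*
2. *$\mathcal L_h$ has no trap on any realizable task;*
3. *for some $s>0$, $\mathcal L_h$ has no trap on any realizable task with overlaps at most $s$.*

*If $h$ is strictly concave, then every local minimum of $\mathcal L_h$ on a realizable task is global.*

**Proof.** Clearly (2) implies (3). If $h$ is not concave, then $h''>0$ on an interval, and Theorem 3 contradicts (3). So (3) implies (1).

Assume (1), and let $C$ be a component of $\{\mathcal L_h<c\}$. It is open, and $\mathcal L_h=c$ on its boundary. The minimum over its closure is therefore attained at some $U\in C$. Consider

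$$Z=\{z:\ U_z\in C,\ \mathcal L_h(U_z)=\mathcal L_h(U)\}.$$

This set contains $0$ and is closed in the disc. Each of its points is a local minimum of $\mathcal L_h(U_z)$, which is superharmonic by Lemma 2. A superharmonic function is constant near a local minimum, so $Z$ is also open. Hence $Z$ is the whole disc. By (P1), $\mathcal L_h(U)=h(0)$, so $C$ is not a trap.

Now let $h$ be strictly concave, and let $U$ be a local minimum. Write $\mathbb E$ for the mean over a small circle centered at $z=0$. Jensen's inequality and Lemma 2 give

$$\mathbb E\,h(\delta_\alpha(U_z))\le h(\mathbb E\,\delta_\alpha(U_z))\le h(\delta_\alpha(U)).$$

Local minimality forces equality for each $\alpha$. By strict concavity, $\delta_\alpha(U_z)=\delta_\alpha(U)$ near $z=0$. The real-analytic function $o_\alpha(U_z)$ is then constant on the disc, and by (P1) it equals $1$. ∎

The table lists some common choices.

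| Loss per datum | $h(\delta)$ | Landscape on realizable tasks |
|---|---|---|
| MSE with target $y\ge1$ | $\frac12(y-\cos^2\delta)^2$ | traps exist |
| Infidelity | $\sin^2\delta$ | traps exist |
| Fubini–Study angle | $\delta$ | no traps |
| Bures distance | $2\sin(\delta/2)$ | all local minima are global |
| Trace distance | $\sin\delta$ | all local minima are global |

For the trace distance, the data may also be mixed or entangled with a reference system.

**Theorem 5.** *Let $\rho_1,\dots,\rho_N$ be density matrices on $\mathbb C^d\otimes\mathbb C^{d'}$, and let $U$ and $U_\star$ act on the first factor. Every local minimum on $\mathrm U(d)$ of*

$$D(U)=\sum_\alpha\|U\rho_\alpha U^\dagger-U_\star\rho_\alpha U_\star^\dagger\|_1$$

*is global. This fails if the trace norm is replaced by a Schatten $\nu$-norm with $1<\nu<\infty$.*

**Proof.** We have $D(U)=\sum_\alpha\|[U,\rho_\alpha]\|_1$. With $R_z=(\mathbb 1-\bar zU)^{-1}$, direct multiplication gives

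$$[U_z,\rho]=(1-|z|^2)\,R_z[U,\rho]R_z .$$

Take a singular value decomposition $[U,\rho]=\sum_j\sigma_j|v_j\rangle\langle v_j'|$. The triangle inequality and the arithmetic–geometric mean inequality give

$$\|[U_z,\rho]\|_1\le\frac{1-|z|^2}{2}\sum_j\sigma_j\left(\|R_zv_j\|^2+\|R_z^\dagger v'_j\|^2\right),$$

with equality at $z=0$. Expanding in the eigenspaces of $U$ and summing over the data, we obtain

$$D(U_z)\le\sum_{u\in\operatorname{spec}U}m_u\frac{1-|z|^2}{|u-z|^2},\qquad m_u\ge0,\quad\sum_um_u=D(U).$$

The right side is a sum of Poisson kernels, so it is harmonic. If $D(U)>0$, it is unbounded and hence nonconstant. It then takes values below $D(U)$ arbitrarily near $z=0$, and $U$ is not a local minimum.

For the last claim, take the single state $\rho=N^{-1}\sum_\alpha|\psi_\alpha\rangle\langle\psi_\alpha|\otimes|\alpha\rangle\langle\alpha|$. The $\nu$th power of its Schatten error is $2N^{-\nu}\sum_\alpha\sin^\nu\delta_\alpha$. The function $\sin^\nu\delta$ has positive second derivative for small $\delta>0$, so Theorem 3 applies. ∎

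## VI. Worst fixed points of the mean squared error

Moving the target beyond the spectrum does not remove the traps, but it improves the worst of them by an amount that can be computed exactly.

**Theorem 6.** *Let $y\ge1$. On a realizable task, every stable point of the MSE with common target $y$ satisfies*

$$\Big(\frac1N\sum_\alpha o_\alpha^2\Big)^{1/2}\ge f(y).$$

*If $y\ge2$, it also satisfies $\frac1N\sum_\alpha o_\alpha\ge f(y)$. Both bounds are optimal: for all $s,\varepsilon>0$, some realizable task with overlaps at most $s$ has a local minimum, inside a trap, with every $o_\alpha<f(y)+\varepsilon$.*

The proof is in Appendix B. The number $f(y)$ is the smaller root of

$$q(o)=-4o^2+(2y+3)o-y . \tag{8}$$

This polynomial controls both directions. It appears when Eq. (5) is maximized over $r$, and it also gives the curvature $h_y''(\delta)=2q(\cos^2\delta)$ needed in Theorem 3. For example, $f(1)=1/4$, $f(2)\approx0.360$ and $f(5)\approx0.446$.

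For the infidelity $g=1-o$, the right side of Eq. (5) is $2o-1-|r|^2$. Its stable points therefore have mean fidelity at least $1/2$, which is the limit of $f(y)$. Theorem 3 with $\delta\uparrow\pi/4$ shows that this is also optimal.

## VII. Training from random initialization

We use the random Pauli ansatz (RPA) of Ref. [6], with $d$ a power of two:

$$U(\theta)=W_Le^{-i\theta_LX_L/2}\cdots W_1e^{-i\theta_1X_1/2}.$$

The $X_\ell$ are traceless Pauli strings. The $W_\ell$ are Haar unitaries, independent of each other, of the strings and of the initial angles. Training is the continuous-time limit of gradient descent,

$$\dot\theta=-\frac\eta N\sum_\alpha(o_\alpha-y_\alpha)\nabla_\theta o_\alpha . \tag{9}$$

### A. Fixed targets

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Fix a common target $y>1$, a multiple $N$ of five, and $d\ge N$. For every sufficiently small $s>0$ there is a realizable task of $N$ linearly independent states, with overlaps at most $s$, such that:*

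1. *every global minimizer equals $U_\star$, up to one phase, on the span of the data;*
2. *for all sufficiently large $L$, with probability at least $1-e^{-cN}$, the RPA enters a trap and from then on maps an equal superposition of two training states with fidelity below $1/10$.*

The threshold for $s$ may depend on $N,d,y$. The threshold for $L$ may also depend on $s$.

The mechanism comes from the restricted Haar ensemble of Ref. [6]. For orthogonal data, the trained circuit has the form $\operatorname{diag}(e^{i\phi_1},\dots,e^{i\phi_N})\oplus V$ with independent uniform phases. When the inner products are $sJ_{\alpha\beta}$, this ensemble is only an intermediate stage. On the time scale $s^{-2}$, its phases descend the Kuramoto energy

$$E(\phi)=\sum_{\alpha<\beta}J_{\alpha\beta}^2\,[1-\cos(\phi_\alpha-\phi_\beta)]. \tag{10}$$

We arrange the data in weakly linked pentagons, each of which retains a twist with constant probability. The proof is in Appendix C.

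### B. Feedback targets

A smoothed trace distance can be implemented within Eq. (9) by changing only the targets.

**Theorem 8.** *Fix a realizable task and $0<\mu\le1$. Train the RPA with*

$$y_\alpha(t)=o_\alpha(t)+\frac{\mu}{\sqrt{1-o_\alpha(t)+\mu^2}}\in[0,2]. \tag{11}$$

*With probability tending to one as $L\to\infty$, the mean trace distance $\frac1N\sum_\alpha\sin\delta_\alpha$ is below $2\mu^{1/3}$ at all sufficiently late times.*

**Proof.** Let $g(o)=\sqrt{1-o+\mu^2}$ and $S=\frac1N\sum_\alpha g(o_\alpha)$. With these targets, Eq. (9) is gradient flow for $2\mu S$. Also, $S$ is at least the mean trace distance.

Put $k=o/(2g^2)$. Use Eq. (5) together with $k|1-r|^2+|r|^2\ge k/(1+k)$:

$$\partial\bar\partial g=-\frac{k|1-r|^2+|r|^2+1-2o}{2g}\le\frac{\mu^2+\mu^4-g^4}{g\,(2-o+2\mu^2)}\le\mu-\frac{g^3}{4}.$$

The last step uses $g\ge\mu$ and $1+\mu^2\le2-o+2\mu^2\le4$.

At a stable point, $\partial\bar\partial S\ge0$. Jensen's inequality then gives $S\le(4\mu)^{1/3}<2\mu^{1/3}$. By Fact A in Methods, gradient flow on the group from a Haar initial point almost surely enters the open set $\{S<2\mu^{1/3}\}$. By Lemma 9, the RPA enters it with probability tending to one. It stays there because $S$ is nonincreasing. ∎

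The error bound does not depend on $N$, $d$ or the overlaps. The rule gives the largest weight $y_\alpha-o_\alpha$ to the data that are already fitted best, whereas a fixed common target does the reverse.

## VIII. Discussion

The analysis of Ref. [6] concerns orthogonal data, and our results do not contradict it there. They limit its extension. No positive bound on the overlaps guarantees that the MSE reaches a perfect fit. No common target $y\ge1$ guarantees a root-mean-square fidelity above $f(y)<1/2$ at its local minima. Within the class (1), concavity is exactly the change needed to remove the traps, and time-dependent targets can implement a smoothed concave loss.

The landscape theorems are statements on the full unitary group. A trap confines any ansatz that enters it. The absence of non-global local minima transfers to a circuit wherever its parameters locally cover the group up to a phase.

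We have not bounded the depth or time needed in Theorems 7 and 8, and we do not address barren plateaus or measurement noise. The optimal bound on the plain mean fidelity for $1\le y<2$ also remains undetermined. It would be useful to find a similar classification for Pauli observables, where a label specifies a subspace and not a state.

## IX. Methods

### A. Cited results

**Fact A.** For a real-analytic function on a compact real-analytic Riemannian manifold, every gradient trajectory converges [16]. For almost every initial point, the limit is a stable point. The second statement is the saddle-avoidance theorem of Ref. [17], applied to the time-one map.

**Fact B** (Weil [18]). If $P\in\mathbb F_p[x]$ has degree $k$ with $1\le k<p$, then $|\sum_{x\in\mathbb F_p}e(P(x))|\le(k-1)\sqrt p$.

### B. Dynamics of deep circuits

Let $\mathcal L$ be smooth and invariant under a global phase. Define the traceless Hermitian matrix $G(U)$ by $\frac{d}{dt}\mathcal L(Ue^{itA})|_{t=0}=\operatorname{tr}(AG)$ for Hermitian $A$. Gradient flow on the group is

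$$\dot U=-iUG(U). \tag{12}$$

This is the deep-circuit limit identified by You et al. [4]. We prove the version that we need. The learning rate only rescales time, so we set $\eta=4(d^2-1)/(dL)$.

**Lemma 9.** *Fix $d$, $\mathcal L$ and a time $t_1$. The initial unitary of the RPA is Haar distributed. Under $\dot\theta=-\eta\nabla_\theta\mathcal L$, the distance between $U(\theta(t))$ and the solution of Eq. (12) with the same initial value tends to zero in probability as $L\to\infty$, uniformly on $[0,t_1]$.*

**Proof.** Let $U_{<\ell}$ be the product of the first $\ell-1$ layers, and put $H_\ell=U_{<\ell}^\dagger X_\ell U_{<\ell}$. Since $\partial_\ell U=-\frac i2UH_\ell$, we have

$$\dot U=-iU\,\mathcal T_t(G(U)),\qquad\mathcal T_t(G)=\frac{d^2-1}{dL}\sum_\ell H_\ell\operatorname{tr}(H_\ell G).$$

At $t=0$, the matrices $U_{<2},\dots,U_{<L+1}=U$ are independent Haar unitaries. For $\ell\ge2$ and traceless $G$, unitary invariance and $\operatorname{tr}H_\ell^2=d$ give $\mathbb E[H_\ell\operatorname{tr}(H_\ell G)]=dG/(d^2-1)$.

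Split the layers into $B$ consecutive blocks of nearly equal length. By the law of large numbers, the normalized contribution of each block to $\mathcal T_0$ tends in probability to the identity on traceless matrices.

Each angle moves by $O(t_1/L)$, so any product of consecutive layers within one block changes by $O(t_1/B)$. In a block that starts at $\ell_0$, it follows that

$$H_\ell(t)=R^\dagger H_\ell(0)R+O(t_1/B),\qquad R=U_{<\ell_0}(0)^\dagger U_{<\ell_0}(t).$$

The matrix $R$ is common to the block, and conjugation preserves the identity map. Hence $\sup_{t\le t_1}\|\mathcal T_t-\mathrm{id}\|$ is at most $O(t_1/B)$ plus a term that vanishes in probability. Let $L\to\infty$, then $B\to\infty$, and apply Grönwall's inequality. ∎

## Appendix A: Proof of Theorem 3

We use the data (7), with $d=nm$ and $p\ge5$. Let $\mathbb E$ denote the average over $(j,\tau)$, and $\mathbb E_\tau$ the average over $\tau$ alone.

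### 1. Overlaps and moments

For equal $j$ and distinct $\tau$, the inner product involves nonconstant polynomials of degree at most two. For neighboring $j$, it is half of a normalized cubic sum. All other inner products vanish. Fact B, with the term $x=0$ removed, bounds every overlap by $(\sqrt p+1)/(p-1)$. This is at most $s$ for large $p$.

Orthogonality of characters gives

$$\mathbb E_\tau\,\chi\chi^\dagger=\mathbb E_\tau\,\chi'\chi'^\dagger=\mathbb 1/m,\qquad \mathbb E_\tau\,\chi'\chi^\dagger=0. \tag{A1}$$

The last identity holds because $x+x'=x^2+x'^2=0$ has no solution with $x\ne0$.

For $x\ne x'$, the pair $(x'-x,\,x'^2-x^2)$ determines $(x,x')$. For all $x,x'$, the pair $(x+x',\,x^2+x'^2)$ determines $\{x,x'\}$. Parseval's identity therefore gives, for traceless $B$ and arbitrary $B'$,

$$\mathbb E_\tau|\langle\chi|B|\chi\rangle|^2\le\frac{\|B\|^2}{m^2},\qquad\mathbb E_\tau|\langle\chi|B'|\chi'\rangle|^2\le\frac{2\|B'\|^2}{m^2}. \tag{A2}$$

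The same bounds hold with $\chi$ and $\chi'$ exchanged.

### 2. First and second variations

The amplitude $a=\langle\psi_{j,\tau}|T|\psi_{j,\tau}\rangle=e^{i(2j+1)\delta}\cos\delta$ does not depend on $\tau$. Thus every fidelity equals $o=\cos^2\delta$. Also $\operatorname{tr}T=0$, since $e^{2i\delta}$ is an $n$th root of unity other than $1$. By Eq. (A1),

$$\mathbb E\,[\bar a\,|\psi\rangle\langle\psi|]=\frac od\,T^\dagger . \tag{A3}$$

Write $h(\delta)=g(\cos^2\delta)$, $w=-g'(o)$ and $\kappa=g''(o)$. We have $w>0$, because $h'(\delta)=0$ and $h''(\delta)>0$ would contradict the monotonicity of $h$.

Along $Te^{itA}$ with $A$ Hermitian, put $b=\langle\psi|TA|\psi\rangle$. At $t=0$,

$$\dot o=-2\operatorname{Im}(\bar ab),\qquad\ddot o=2|b|^2-2\operatorname{Re}\big(\bar a\langle\psi|TA^2|\psi\rangle\big). \tag{A4}$$

By Eq. (A3), $\mathbb E[\bar ab]=(o/d)\operatorname{tr}A$ is real, so $T$ is critical. The second variation of the loss is

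$$\mathcal H(A)=\frac{2wo}{d}\|A\|^2+\mathbb E\left[4\kappa(\operatorname{Im}\bar ab)^2-2w|b|^2\right].$$

Decompose $A=A_0+A_1$, where $A_0=\sum_jx_j|j\rangle\langle j|\otimes\mathbb 1$ and $A_1$ has traceless diagonal blocks. Correspondingly, write $b=b_0+b_1$. The term $b_0$ depends only on $j$, while $\mathbb E_\tau b_1=0$ by Eq. (A1). All cross terms vanish, so $\mathcal H(A)=\mathcal H(A_0)+\mathcal H(A_1)$.

Along $A_0$ the angles are exactly $\delta+t(x_{j+1}-x_j)/2$ for small $t$, which determines $\mathcal H(A_0)$.

The number $b_1$ is half the sum of four matrix elements of blocks of $TA_1$. Thus $|b_1|^2$ is at most the sum of their squared moduli. As $j$ varies, each diagonal block occurs twice and each off-diagonal block occurs at most once. Equation (A2) gives $\mathbb E|b_1|^2\le2\|A_1\|^2/(nm^2)$. Therefore

$$\mathcal H(A)\ge\frac{h''(\delta)}{4n}\sum_j(x_{j+1}-x_j)^2+\frac2d\left(wo-\frac{4|\kappa|+2w}{m}\right)\|A_1\|^2 .$$

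The numbers $w,o,\kappa$ do not depend on $p$. For large $p$, the right side is positive unless $A$ is a multiple of $\mathbb 1$.

It follows that the loss on the boundary of a thin tube around $\{e^{i\gamma}T\}$ is strictly greater than $\mathcal L_h(T)$. The tube contains no global minimizer, so $T$ lies in a trap. ∎

## Appendix B: Proof of Theorem 6

Factor Eq. (8) as $q(o)=4(o-f)(f_+-o)$, with $f=f(y)$. We have $q(1/4)=(1-y)/2\le0$, $q(1/2)=1/2$ and $q(1)=y-1\ge0$. Hence

$$\tfrac14\le f<\tfrac12,\qquad 1\le f_+=\frac{y}{4f}\le y .$$

Since $h_y''(\delta)=2q(\cos^2\delta)$, Theorem 3 applies with $\cos^2\delta$ arbitrarily close to $f$ from above. This proves optimality.

For the bounds, apply Eq. (5) to $g=(y-o)^2/2$, and write $r=o+(1-o)\zeta$ with $|\zeta|\le1$. This gives

$$\partial\bar\partial g=-(1-o)\left[c_1(1+|\zeta|^2)+2c_2\operatorname{Re}\zeta\right],$$

where $c_1=(1-o)(y-2o)$ and $c_2=o(1+y-2o)\ge0$. These coefficients satisfy $c_2-c_1=q(o)$ and $c_1+c_2=y-o$.

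We maximize $2c_2t-c_1(1+t^2)$ over $t=|\zeta|\in[0,1]$. If $o\ge f$, then $c_2\ge c_1$ and the maximum is $2q$, attained at $t=1$. If $o<f$, then $c_1>c_2$ and the maximum is $(c_2^2-c_1^2)/c_1$. Thus

$$\partial\bar\partial g\le(o-f)\,\Gamma(o),\qquad
\Gamma(o)=\begin{cases}4(f_+-o)\dfrac{y-o}{y-2o},&0\le o\le f,\\[2mm] 8(f_+-o)(1-o),&f\le o\le1.\end{cases}$$

The two expressions agree at $o=f$, where $c_1=c_2$, and $\Gamma(f)>0$. At a stable point the Laplacian of the total loss is nonnegative, so

$$\sum_\alpha(o_\alpha-f)\,\Gamma(o_\alpha)\ge0. \tag{B1}$$

On $[f,1]$, the function $\Gamma$ is nonnegative and nonincreasing. On $[0,f]$,

$$\frac{\Gamma'}{\Gamma}=\frac{y}{(y-o)(y-2o)}-\frac1{f_+-o}. \tag{B2}$$

**All $y\ge1$.** The equation $q(f)=0$ reads $f=(1-2f)(y-2f)$. Using this and $f_+\le y$, we find on $[0,f]$ that

$$\frac{\Gamma'}\Gamma\le\frac{2o}{(y-o)(y-2o)}\le\frac{2(1-2f)}{y-f}\le\frac1{2f}\le\frac1{o+f}.$$

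The third inequality uses $4f(1-2f)\le\frac12<y-f$. Hence $\Gamma(o)/(o+f)$ is nonincreasing on $[0,1]$, and

$$(o-f)\Gamma(o)\le(o^2-f^2)\,\frac{\Gamma(f)}{2f}.$$

Equation (B1) now gives the root-mean-square bound.

**The case $y\ge2$.** Here $q(1/3)=5/9-y/3<0$, so $f>1/3$. The right side of Eq. (B2) is nonpositive exactly when

$$y^2-2yo+2o^2-yf_+\ge0 .$$

This expression decreases on $[0,f]$. At $o=f$, the relations $q(f)=0$ and $f+f_+=(2y+3)/4$ reduce it to

$$\frac{2y^2-5y+6f}{4}\ge\frac{(2y-1)(y-2)}4\ge0 .$$

So $\Gamma$ itself is nonincreasing, and $(o-f)\Gamma(o)\le(o-f)\Gamma(f)$. Equation (B1) gives the bound on the mean. ∎

## Appendix C: Proof of Theorem 7

Arrange the $N$ indices in $N/5$ disjoint pentagons, and join consecutive pentagons in a chain by single links. Let $J$ be the symmetric matrix with entries $1$ on pentagon edges, $\varepsilon_0$ on links, and $0$ elsewhere. The absolute constant $\varepsilon_0\in(0,1)$ is fixed in part 3. Set

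$$\psi_\alpha=(\mathbb 1+sJ)^{1/2}e_\alpha\in\mathbb C^N\subset\mathbb C^d .$$

For small $s$ these are linearly independent unit vectors, with $\langle\psi_\alpha|\psi_\beta\rangle=sJ_{\alpha\beta}$ for $\alpha\ne\beta$.

At a global minimizer, each $\psi_\alpha$ is an eigenvector of $U$. Non-orthogonal eigenvectors of a unitary share an eigenvalue, and the graph is connected. This proves the first assertion.

Write $\mathcal L_s$ for the MSE minus its minimum value, and put $c_0=(y-1)/N$. We first study the flow (12) from a Haar initial point.

### 1. The orthogonal stage

Let $s=0$. The global minimizers form the group

$$\mathcal M=\{\operatorname{diag}(e^{i\phi_1},\dots,e^{i\phi_N})\oplus V:\ V\in\mathrm U(d-N)\}.$$

We claim that there are no other stable points. Put $a_\alpha=U_{\alpha\alpha}$, $w_\alpha=y-o_\alpha>0$, $\Lambda=\operatorname{diag}(w_\alpha a_\alpha)\oplus0$ and $P=\Lambda^\dagger U$. Along $Ue^{itA}$, with $b_\alpha=(UA)_{\alpha\alpha}$, the computation in Eq. (A4) gives

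$$N\dot{\mathcal L}_0=2\operatorname{Im}\operatorname{tr}(PA),$$

$$N\ddot{\mathcal L}_0=2\operatorname{Re}\operatorname{tr}(PA^2)+\sum_\alpha\left[4(\operatorname{Im}\bar a_\alpha b_\alpha)^2-2w_\alpha|b_\alpha|^2\right].$$

At a stable point, $P$ is therefore Hermitian. Suppose that it has a negative eigenvalue with eigenvector $v$, and take $A=vv^\dagger$. Every $w_\alpha\bar a_\alpha b_\alpha=(PA)_{\alpha\alpha}$ is then real, so $\ddot{\mathcal L}_0<0$. This is impossible, and hence $P\ge0$.

Since $P^2=\Lambda^\dagger\Lambda$, we obtain $P=|\Lambda|$. Thus $|a_\alpha|=1$ whenever $a_\alpha\ne0$. Let $F$ be the span of the corresponding $e_\alpha$. Both $F$ and $F^\perp$ are invariant under $U$.

If some $a_\alpha=0$, choose $A$ supported on $F^\perp$ with $b_\alpha\ne0$. Then $PA=0$ and every $\bar a_\beta b_\beta=0$, so again $\ddot{\mathcal L}_0<0$. This proves the claim.

By Fact A, the flow almost surely converges to a point of $\mathcal M$. The loss, the metric and the initial distribution are invariant under left multiplication by $\mathcal M$. The limit is therefore Haar distributed on $\mathcal M$. In particular, its phases $\phi^0_\alpha$ are independent and uniform.

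### 2. The slow stage

Near $\mathcal M$, write $U=Me^{iA}$ with $M\in\mathcal M$. Here $A$ is Hermitian, with zero diagonal and zero lower right block of size $d-N$. Let $\Pi$ project onto $\mathbb C^N$, so that $\|A\Pi\|^2\ge\|A\|^2/2$.

The fidelity $o_\alpha$ is the squared overlap of $e^{iA}\psi_\alpha$ and $e^{i\phi_\alpha}M^\dagger\psi_\alpha$. To first order in $(s,A)$, their difference is $(sY+iA)e_\alpha$, where

$$Y_{\beta\alpha}=\tfrac12J_{\beta\alpha}\big(1-e^{i(\phi_\alpha-\phi_\beta)}\big).$$

This difference is orthogonal to $e_\alpha$, so its squared norm is the leading term of $1-o_\alpha$. The matrix $Y$ is Hermitian, so the cross terms with $iA$ cancel in the sum over $\alpha$. Also $\|Y\|^2=E(\phi)$. Thus

$$\mathcal L_s=c_0\left[s^2E(\phi)+\|A\Pi\|^2\right]+O\big((s+\|A\|)^3\big), \tag{C1}$$

with a remainder that is analytic in $(s,M,A)$.

In these coordinates the metric is a product up to $O(\|A\|)$. Differentiating Eq. (C1) gives

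$$\frac{d}{dt}\|A\|\le-c_0\|A\|+O\big((s+\|A\|)^2\big),\qquad\dot\phi=-c_0s^2\nabla E(\phi)+O(s^3+\|A\|^2). \tag{C2}$$

Fix an initial point whose $s=0$ trajectory converges to $\mathcal M$, and fix a small $\varepsilon>0$. Choose a time $t_0$ at which that trajectory is within $\varepsilon$ of its limit. For small $s$, the perturbed trajectory is within $2\varepsilon$ of the same point at time $t_0$. The first estimate in Eq. (C2) then gives

$$\|A(t)\|\le O(\varepsilon)\,e^{-c_0(t-t_0)/2}+O(s^2)\qquad(t\ge t_0).$$

For fixed $\sigma>0$, the error term in $\dot\phi$ integrates to $O(\varepsilon^2+s)$ over $[t_0,\sigma/s^2]$. Apply Grönwall's inequality, let $s\to0$, and then let $\varepsilon\to0$. At time $t=\sigma/s^2$ we obtain

$$A=O(s^2),\qquad\phi\to\hat\phi(\sigma),\qquad\frac{\mathcal L_s}{c_0s^2}\to E(\hat\phi(\sigma)), \tag{C3}$$

where $d\hat\phi/d\sigma=-c_0\nabla E(\hat\phi)$ and $\hat\phi(0)=\phi^0$.

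### 3. Persistent twists

Modulo a global phase, the phase differences within each pentagon and across each link form separate sets of coordinates. The energy is a sum over these sets. At a stable point, every link therefore has phase difference zero.

On one pentagon, let $x_1,\dots,x_5$ be the successive differences, with sum in $2\pi\mathbb Z$. Criticality makes all $\sin x_i$ equal, so all $|\cos x_i|$ equal some $\gamma$. We have $\gamma>0$, because $\pm5\pi/2\notin2\pi\mathbb Z$.

If one cosine is negative, vary that difference at rate $4$ and the others at rate $-1$. The second variation is at most $-16\gamma+4\gamma<0$. At a stable point, all five differences therefore share one of the values $0,\pm2\pi/5$.

Consequently, $E$ has finitely many stable points modulo the global phase, and all are strict local minima. By Fact A, $\hat\phi$ almost surely converges to one of them. Call such a point *twisted* if some pentagon has nonzero differences.

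For a single pentagon, let $\mathcal R$ be a small sublevel neighborhood of the state with differences $2\pi/5$, such that the gradient does not vanish on its boundary. The links change the gradient on that pentagon by at most $2\varepsilon_0^2$. For a sufficiently small absolute $\varepsilon_0$, the pentagon's own energy still decreases on the boundary of $\mathcal R$. A pentagon that starts in $\mathcal R$ thus stays there.

The pentagons start in $\mathcal R$ independently, each with an absolute probability $p_0>0$. The limit is twisted with probability at least

$$1-(1-p_0)^{N/5}>1-e^{-cN},\qquad c=-\tfrac1{10}\log(1-p_0). \tag{C4}$$

### 4. Confinement of the circuit

For each twisted stable point $\phi^*$, choose a small closed neighborhood $\mathcal D$ of its orbit under the global phase. We may arrange that $E>0$ on $\mathcal D$, and that $E\ge E(\phi^*)+2\beta$ on its boundary for some $\beta>0$. Let

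$$\Omega=\{Me^{iA}:\ \phi\in\mathcal D,\ \|A\|\le r_0\}.$$

For small fixed $r_0$, Eq. (C1) gives, on $\Omega$,

$$\mathcal L_s/c_0\ge s^2E(\phi)+\tfrac14\|A\|^2-O(s^3).$$

For small $s$, the loss is therefore positive on $\Omega$ and exceeds $c_0s^2(E(\phi^*)+\beta)$ on its boundary. The set

$$\Omega_s=\{U\in\Omega:\ \mathcal L_s<c_0s^2(E(\phi^*)+\beta)\}$$

is open and is a union of traps.

By Eq. (C4), we can fix $\sigma$ so that the following has probability greater than $1-e^{-cN}$: for some twisted $\phi^*$, the point $\hat\phi(\sigma)$ lies inside $\mathcal D$ and has energy below $E(\phi^*)+\beta$. By Eq. (C3) and Fatou's lemma, for small $s$ the flow (12) lies in one of the sets $\Omega_s$ at time $\sigma/s^2$, again with probability greater than $1-e^{-cN}$. These sets are open, so Lemma 9 gives the same bound for the RPA when $L$ is large. Its loss is nonincreasing, so it never leaves.

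Finally, take two vertices at distance two on a twisted pentagon. Their training states are orthogonal, and their phases at $\phi^*$ differ by $\pm4\pi/5$. Choose $\mathcal D$, $r_0$ and $s$ small enough. Then throughout $\Omega$, the fidelity on their equal superposition is as close as desired to $\cos^2(2\pi/5)<1/10$. ∎

## References

[1] M. Larocca, N. Ju, D. García-Martín, P. J. Coles and M. Cerezo, Theory of overparametrization in quantum neural networks, Nat. Comput. Sci. **3**, 542 (2023).

[2] B. T. Kiani, S. Lloyd and R. Maity, Learning unitaries by gradient descent, arXiv:2001.11897.

[3] H. Rabitz, M. Hsieh and C. Rosenthal, Quantum optimally controlled transition landscapes, Science **303**, 1998 (2004).

[4] X. You, S. Chakrabarti, B. Chen and X. Wu, Analyzing convergence in quantum neural networks: Deviations from neural tangent kernels, arXiv:2303.14844.

[5] B. Zhang, J. Liu, X.-C. Wu, L. Jiang and Q. Zhuang, Dynamical transition in controllable quantum neural networks with large depth, arXiv:2311.18144.

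[6] B. Zhang, J. Liu, L. Jiang and Q. Zhuang, Quantum-data-driven dynamical transition in quantum learning, arXiv:2410.01955.

[7] M. G. Belov and V. G. Malyshkin, Partially unitary learning, arXiv:2405.10263.

[8] X. Ge, S. Cheng, G. Zhang and R.-B. Wu, Optimization landscapes of variational quantum algorithms, arXiv:2603.05190.

[9] D. A. Wiley, S. H. Strogatz and M. Girvan, The size of the sync basin, Chaos **16**, 015103 (2006).

[10] A. Sarlette and R. Sepulchre, Synchronization on the circle, arXiv:0901.2408.

[11] S. A. Marvel, R. E. Mirollo and S. H. Strogatz, Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action, Chaos **19**, 043104 (2009).

[12] H. B. Lawson and J. Simons, On stable currents and their application to global problems in real and complex geometry, Ann. Math. **98**, 427 (1973).

[13] A. D. McRae and N. Boumal, Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs, arXiv:2307.02941.

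[14] U. Haagerup, The Grothendieck inequality for bilinear forms on C\*-algebras, Adv. Math. **56**, 93 (1985).

[15] W. O. Alltop, Complex sequences with low periodic correlations, IEEE Trans. Inf. Theory **26**, 350 (1980).

[16] S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, in *Seminari di Geometria 1982–1983* (Università di Bologna, 1984), p. 115.

[17] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. **176**, 311 (2019).

[18] A. Weil, On some exponential sums, Proc. Natl. Acad. Sci. USA **34**, 204 (1948).
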